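# Wind Margins for Arrival of ZEM/ZEV Guidance with Re-Optimized Flight Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a point-mass UAV reaches its waypoint when it keeps re-solving a time-energy optimal guidance problem with the exactly measured current wind acceleration. The control is unconstrained, the weight $C_I$ on flight time is constant, and the time-to-go is a root of a quartic polynomial. For a rendez-vous at rest with the root of least cost, arrival is guaranteed for all wind accelerations bounded by $\kappa$ if and only if $\sqrt{1+\kappa^2/(2C_I)}<7+4\sqrt3$. For the same mission, the smallest root guarantees arrival for every bound, and any root does so in a steady wind field with Lipschitz gradient. If the prescribed terminal velocity is nonzero, arbitrarily weak gusts can stall the least-cost law forever. For that mission and for the intercept, sufficiently strong gusts defeat every rule for choosing the root.

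## I. Introduction

Closed-form guidance laws are attractive for unmanned aerial vehicles (UAVs) because they can be recomputed whenever a new wind measurement is available. Each computed trajectory ends at the waypoint. However, the vehicle flies only the beginning of each one, and it is not evident that the resulting motion ends anywhere.

The trade-off between flight time and control energy is the Linear Quadratic Minimum-Time problem [2]. D'Souza [3] applied it to planetary landing and obtained a quartic equation for the time-to-go. The associated feedback is known as Zero-Effort-Miss/Zero-Effort-Velocity (ZEM/ZEV) guidance [4], [5]. De Paiva, Carvalho and Rodrigues [1] solved the rendez-vous and intercept problems for a constant wind acceleration. They observed that in the rendez-vous this acceleration acts as an increase of the weight on time. They also studied the bifurcation of the roots, related to the jumps found by Bakolas [6]. For a general wind they proposed to apply their solution repeatedly, and supported the proposal by simulation.

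For a constant wind acceleration, arrival follows from the principle of optimality. The stability of ZEM/ZEV with a prescribed final time is treated in [7], and replanning with an optimized horizon is used in [8]. Finite-time convergence is known for other feedbacks of the double integrator, such as those based on an implicit time of motion [9] and the robust non-overshooting law of [10]. It is also known that optimization-based feedback can lack any robustness [11]. To the best of our knowledge, no earlier work determines which winds the iteration of [1] tolerates, or which root it should use.

We borrow several ideas. Most destabilizing planar trajectories come from absolute stability theory [12]. The passage from contraction to finite-time convergence by homogeneity is as in [13]. The energy $E$ below, and its correction by a cross term, are familiar from second-order sliding mode control (see, e.g., [10]).

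The contributions of this paper are:

1. the exact wind threshold of the least-cost root for the rendez-vous at rest, and a proof that the smallest root tolerates every bounded wind acceleration in this mission (Sec. III-A);
2. a proof that the threshold of the least-cost root is zero for every nonzero terminal velocity, and positive for the intercept (Sec. III-B, III-C);
3. a proof of arrival at rest, under continuous replanning, in every steady wind field with Lipschitz gradient (Sec. IV);
4. a proof that no choice of root tolerates all bounded wind accelerations in the other two missions (Sec. V).

Section II formulates the problem and Sections III–V contain the results. Section VI gives a numerical example and Section VII concludes.

## II. Problem Formulation

The waypoint is the origin of $\mathbb R^2$ or $\mathbb R^3$. As in [1], the position $\mathbf r$ and the ground velocity $\mathbf v$ obey

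$$\dot{\mathbf r}=\mathbf v,\qquad \dot{\mathbf v}=\mathbf u+\mathbf k,\tag{1}$$

where $\mathbf k=\dot{\mathbf w}$ is the wind acceleration. The performance index is $\int(\frac12|\mathbf u|^2+C_I)\,dt$ with $C_I>0$. The target is $\mathbf r=0$, $\mathbf v=\mathbf v_f$ for the rendez-vous, and $\mathbf r=0$ for the intercept. Define

$$a_0=\sqrt{2C_I},\qquad a=\sqrt{a_0^2+|\mathbf k|^2},\qquad E=\tfrac12|\mathbf v|^2+a_0|\mathbf r|.\tag{2}$$

We recall the solution of [1] for constant $\mathbf k$. The least cost of a rendez-vous in time $\tau$ is

$$J(\tau)=\mathbf k^T(\mathbf v-\mathbf v_f)+\frac{a^2\tau}{2}+\frac{2c_2}{\tau}+\frac{6c_1}{\tau^2}+\frac{6|\mathbf r|^2}{\tau^3},\tag{3}$$

where $c_1=\mathbf r^T(\mathbf v+\mathbf v_f)$ and $c_2=|\mathbf v|^2+\mathbf v^T\mathbf v_f+|\mathbf v_f|^2$. The condition $dJ/d\tau=0$ and the ZEM/ZEV command give

$$a^2\tau^4=4c_2\tau^2+24c_1\tau+36|\mathbf r|^2,\tag{4}$$

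$$\dot{\mathbf v}=-\frac{6\mathbf r}{\tau^2}-\frac{4\mathbf v+2\mathbf v_f}{\tau}.\tag{5}$$

For the intercept, $J(\tau)=C_I\tau+\frac32|\mathbf r+\tau\mathbf v+\frac12\tau^2\mathbf k|^2/\tau^3$, and the corresponding equations are

$$\left(a_0^2+\tfrac34|\mathbf k|^2\right)\tau^4=3\left(|\mathbf v|^2+\mathbf r^T\mathbf k\right)\tau^2+12\,\mathbf r^T\mathbf v\,\tau+9|\mathbf r|^2,\tag{6}$$

$$\dot{\mathbf v}=-\frac{3\mathbf r}{\tau^2}-\frac{3\mathbf v}{\tau}-\frac{\mathbf k}{2}.\tag{7}$$

A *root* is a positive solution of (4) or (6), and a *cheapest root* is one that minimizes $J$. A *plan* is the cubic trajectory obtained from a root by holding $\mathbf k$ constant and setting $\dot\tau=-1$. The Hamiltonian is conserved, so $\tau$ remains a root along a plan.

Now let $\mathbf k(t)$ be measurable. A *flight* is a locally absolutely continuous solution of $\dot{\mathbf r}=\mathbf v$ and (5), or (7), that stays off the target on an interval $[0,T)$. Here $\tau(t)$ is measurable, it is almost everywhere a root for the current $\mathbf r,\mathbf v,\mathbf k$, and

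$$s(t)=\int_0^t\frac{dt'}{\tau(t')}<\infty\qquad\text{for }t<T.$$

A flight is *complete* if $T=\infty$ or $s(T)=\infty$. This excludes flights that are merely cut short. A flight *arrives* if $T<\infty$ and the state tends to the target as $t\to T$.

The *wind margin* of a rule for choosing the root is the supremum of the ratios $\kappa/a_0$ for which every complete flight obeying the rule, with $|\mathbf k|\le\kappa$, arrives. It is zero if there is no such ratio.

**Remark II.1.** Flights include continuous replanning, as well as concatenations of plans in a piecewise linear wind. In (5) the wind is cancelled exactly and acts only through $\tau$. A failed rendez-vous is therefore caused entirely by re-optimizing the flight time.

**Remark II.2.** Reference [1] also suggests adding $\mathbf k^T(\mathbf v-\mathbf v_f)$ to $C_I$. Our theorems concern the constant weight. The added term vanishes in the counterexamples of Theorems III.1(b) and III.5, so these apply to both versions.

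## III. Problem Solution

### A. Rendez-Vous at Rest

**Theorem III.1.** *Let $\mathbf v_f=0$ and $|\mathbf k|\le\kappa$, and put $\rho=\sqrt{1+\kappa^2/a_0^2}$.*

*(a) If $\rho<7+4\sqrt3$, every complete flight arrives, whichever roots it uses. Moreover $T\le c\sqrt{E(0)}/a_0$, where $c$ depends only on $\rho$.*

*(b) If $\rho\ge7+4\sqrt3$, then from every state with $\mathbf v=0$, $\mathbf r\ne0$ there is a flight with $T=\infty$ that always uses the unique cheapest root. The motion is along a line, and $\mathbf k$ is piecewise constant and perpendicular to it. From each stop to the next, the distance to the waypoint is multiplied by*

$$G=\rho\left(\frac{\rho-3}{3\rho-1}\right)^2.\tag{8}$$

*This flight is periodic if $\rho=7+4\sqrt3$ and unbounded otherwise.*

*Hence the wind margin of the cheapest root is $\sqrt{96+56\sqrt3}\approx13.89$.*

*Proof.* Put $a_1=\rho a_0$, so that $a\in[a_0,a_1]$. Equation (4) becomes

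$$|6\mathbf r+2\tau\mathbf v|=a\tau^2.\tag{9}$$

*Step 1: roots on a line.* Consider a motion on a line through the origin, with coordinate $x$, velocity $v>0$ and acceleration $A$. Put $\xi=x/v^2$ and $y=1+3x/(v\tau)$. Then (9) reads $\tau=2v|y|/a$, and the roots correspond to the nonzero solutions of

$$(y-1)|y|=\tfrac32a\xi.\tag{10}$$

Substitution in (5) and (3) gives

$$A=-a\frac{1+y}{|y|},\qquad \xi A=\tfrac23(1-y^2),\qquad J=\mathbf k^T\mathbf v+\frac{av}{3}\left(4|y|+\operatorname{sgn}y+\frac1{|y|}\right).\tag{11}$$

For $x\ge0$ there is one root, and it has $y\ge1$. For $x<0$ put $q=\frac32a|\xi|$. The smallest root, called *direct*, has $y=-m$ with $m>0$ and $m(1+m)=q$. If $q\le\frac14$, there are also the roots $y=\frac12\pm\sqrt{1/4-q}$. We call the larger one the *overshoot* root. Every root with $y\neq\frac12$ is simple.

For $q\ge\frac14$ the direct root is the only local minimum of $J$. For $q<\frac14$ the local minima are the direct and overshoot roots. Let $y$ belong to the latter and put $d=y-m$. From $m(1+m)=y(1-y)$ we get $2my=d(1-d)$, so $0<d<1$ and

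$$J_{\rm direct}-J_{\rm overshoot}=\frac{av}{3}\cdot\frac{2d(2d-1)}{1-d}.$$

The number $d$ decreases with $q$ and equals $\frac12$ at $q=\sqrt3/8$. Thus the unique cheapest root is

$$\text{the direct root if }q>\sqrt3/8,\qquad\text{the overshoot root if }q<\sqrt3/8.\tag{12}$$

*Step 2: change of time.* Use $s$ as the independent variable, denote $d/ds$ by a prime, and put $\boldsymbol\zeta=6\mathbf r/\tau$. Every flight satisfies

$$\mathbf r'=\tau\mathbf v,\quad \mathbf v'=-\boldsymbol\zeta-4\mathbf v,\qquad \tau\boldsymbol\zeta=6\mathbf r,\quad|\boldsymbol\zeta+2\mathbf v|=a\tau,\quad a\in[a_0,a_1].\tag{13}$$

We also admit $\tau=0$ in (13), which forces $\mathbf r=0$ and $\mathbf v'=-2\mathbf v$. A *relaxed motion* is a solution, with $E(0)>0$, of the differential inclusion given by the convex hull of these right-hand sides. With $\mathbf L=\mathbf r\times\mathbf v$, equations (9) and (13) give

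$$\tau\le\frac{2|\mathbf v|}{a_0}+\sqrt{\frac{6|\mathbf r|}{a_0}}\le\frac{6\sqrt E}{a_0},\qquad |E'|\le cE,\qquad\mathbf L'=-4\mathbf L,\tag{14}$$

where $c$ depends only on $\rho$.

The inclusion is locally bounded and has a closed graph and convex values. Therefore locally uniform limits of solutions are solutions [14]. It is also invariant under the scaling $(\mathbf r,\mathbf v)\mapsto(\lambda^2\mathbf r,\lambda\mathbf v)$, $\lambda>0$. If $\mathbf L=0$, then $\mathbf r$, $\mathbf v$ and their derivatives are parallel, so the motion stays on a fixed line. We call such a motion *collinear*.

*Step 3: reduction to a line.* Suppose that every collinear relaxed motion on $[0,\infty)$ has $\inf E=0$. We claim that there are $M,\gamma>0$ such that all relaxed motions satisfy

$$E(s)\le Me^{-\gamma s}E(0).\tag{15}$$

By scaling and (14), it suffices to find $S$ such that every motion on $[0,S]$ with $E(0)=1$ reaches $E=\frac12$. If there is no such $S$, the Arzelà–Ascoli theorem gives a motion on $[0,\infty)$ with $E\ge\frac12$. Choose $s_i\ge i$ with $E(s_i)\le2\inf_{s\ge i}E(s)$. Restart this motion at $s_i$ and scale it to unit initial energy. The resulting motions have $E\ge\frac12$, and their angular momenta tend to zero by (14). A subsequence converges to a collinear motion with $E\ge\frac12$, a contradiction.

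By (14) and (15), every flight has
$$T=\int\tau\,ds\le \frac{12\sqrt{ME(0)}}{\gamma a_0}.$$
A complete flight then has $s(T)=\infty$, so it arrives. A change of the unit of length shows that $M$ and $\gamma$ depend only on $\rho$.

*Step 4: three facts on collinear motions on $[0,\infty)$.*

(F1) Near a state with $v=0$ and $x\ne0$, the derivative $v'=-6x/\tau-4v$ has the sign of $-x$ and is bounded away from zero. In particular, the zeros of $v$ are isolated.

(F2) A bounded motion with $\int v^2ds<\infty$ has $\inf E=0$. Indeed, $v$ is Lipschitz, so $v\to0$. If $\inf E>0$, then $x$ is eventually bounded away from zero. Hence $v'$ eventually has a fixed sign and is bounded away from zero, which is impossible.

(F3) If $v$ has finitely many zeros, then $\inf E=0$. We may assume $v>0$ throughout. By (13),
$$(v^2/2)'\le a_1x'-2v^2\ \text{ everywhere},\qquad (v^2/2)'\le-a_0x'-2v^2\ \text{ where }x\ge0.$$
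If $x$ stays negative, integrate the first inequality. Otherwise integrate the second from a time at which $x\ge0$. In both cases (F2) applies.

*Step 5: the largest swing.* Increasing $\kappa$ if necessary, assume $\rho>3$. Define

$$y_c=\frac{\rho-1}{\rho+1}>\frac12,\qquad \xi_c=-\frac{2y_c(1+y_c)}{3a_1}=-\frac{2y_c(1-y_c)}{3a_0}.$$

On the half-plane $v>0$ we define the *extremal choice* as follows. For $\xi\le\xi_c$, take $a=a_1$ and the direct root. For $\xi\ge\xi_c$, take $a=a_0$ and the largest root. Both prescriptions have $|y|\ge y_c$, with equality at $\xi_c$. By (11), the resulting acceleration $A_*(\xi)$ is continuous.

Every admissible $a$ and root give $A\le A_*$. For $\xi\ge0$ this follows directly from (10) and (11). For $\xi<0$, equation (11) shows that $A$ increases with $|y|$, and there are two cases.

- If $\xi\le\xi_c$, every positive $y$ has $y(1-y)\ge y_c(1-y_c)$, so $y\le y_c$. The value of $m$ is largest at $a=a_1$, where $m\ge y_c$.
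- If $\xi_c\le\xi<0$, every $m$ is at most $y_c$. The overshoot value of $y$ is largest at $a=a_0$, where $y\ge y_c$.

Along a plan, the jerk $j=12x/\tau^3+6v/\tau^2=a^2(1+2y)/(2vy^2)$ is constant. So is

$$Q=\frac{2a^3}{3j^2}=\frac{8y^4v^2}{3a(1+2y)^2}.$$

By (10), $Q\to|x|$ as the state tends to a point with $v=0$, $x\ne0$. Evaluate $Q$ at the extremal choice, and put $U=Q$ for $\xi\le\xi_c$ and $U=Q/G$ for $\xi\ge\xi_c$. This function is continuous, because (8) equals $\rho(2y_c-1)^2/(2y_c+1)^2$.

In each of the two regions the extremal root is simple, so the extremal trajectories are plans. Hence $vU_x+A_*U_v=0$. Scaling gives $2xU_x+vU_v=2U$. Solving these equations with (11) yields

$$U_v=\frac{6U}{v(4y^2-1)}>0,\qquad U_x=-\frac{A_*U_v}{v}.$$

These expressions agree on the two sides of $\xi_c$, so $U$ is $C^1$ on $v>0$. For $\tau>0$ we have $U'=\tau U_v(A-A_*)\le0$. For $\tau=0$ we have $U'=-2vU_v<0$. Thus $U$ does not increase along collinear relaxed motions while $v>0$.

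By (F1), a swing with $v>0$ between consecutive zeros of $v$ runs from some $-X<0$ to some $\tilde X>0$. The limits of $U$ at its ends are $X$ and $\tilde X/G$, so $\tilde X\le GX$. Swings with $v<0$ are symmetric. Finally,

$$G-1=\frac{(\rho-1)(\rho^2-14\rho+1)}{(3\rho-1)^2},$$

so $G<1$ exactly when $\rho<7+4\sqrt3$. In that case a motion with infinitely many zeros of $v$ has $\inf E=0$. Together with (F3) and Step 3, this proves (a).

*Step 6: sharpness.* Let $\rho\ge7+4\sqrt3$, so that $y_c\ge\sqrt3/2$. Along a plan, the terminal acceleration $B=2vy/\tau$ is constant and $v=-B\tau+j\tau^2/2$. Therefore $1/y=j\tau/B-2$ is affine in time and tends to $-2$.

Start at rest at $x=-X$ with $|\mathbf k|=\kappa$. Then $1/y$ decreases from $0$ and reaches $-1/y_c$ before the plan ends. At that moment $\xi=\xi_c$. Switch to $\mathbf k=0$ and the overshoot root. Now $1/y$ decreases from $1/y_c$ to $0$, where the vehicle stops. Since $U$ is constant, it stops at $x=GX$.

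On the first arc, $q\ge y_c(1+y_c)>1$. On the part of the second arc with $x<0$,
$$q\le y_c(1-y_c)\le\frac{\sqrt3}2-\frac34<\frac{\sqrt3}8.$$
On the remainder the root is unique. By (12), the unique cheapest root is used throughout. Repeat the construction by symmetry. The duration of a swing is proportional to $\sqrt X$ and $G\ge1$, so $T=\infty$. Only $|\mathbf k|$ matters in (4), so $\mathbf k$ can be taken perpendicular to the line. ∎

**Remark III.2.** Reversing the sign of $\mathbf k$ does not change the flight in (b). With frequent reversals, the wind speed itself can be kept arbitrarily small.

The cheapest root thus has the smallest margin of all rules. The next result shows that the smallest root has an infinite margin.

**Theorem III.3.** *Let $\mathbf v_f=0$ and $|\mathbf k|\le\kappa$, with any finite $\kappa$. Every complete flight that uses the smallest root arrives, and $T\le c\sqrt{E(0)}/a_0$ with $c$ depending only on $\rho$.*

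*Proof.* By (9), the smallest root satisfies

$$|6\mathbf r+2\sigma\mathbf v|\ge a_0\sigma^2\qquad\text{for }0\le\sigma\le\tau.\tag{16}$$

This condition is closed and invariant under the scaling. We add it to (13) before taking the convex hull, and Steps 2–4 remain valid.

Suppose that a collinear motion has a zero of $v$, say at $x<0$. By (F1), $v$ is positive afterwards for as long as $x<0$. During this time $\tau<3|x|/v$, since otherwise $\sigma=3|x|/v$ would violate (16). Hence $x'\le3|x|$, and $x$ cannot reach zero at a finite value of $s$. Thus $v$ has at most one zero, and (F3) and Step 3 finish the proof. ∎

**Remark III.4.** A smallest root stays smallest along its plan, so Theorem III.3 also covers replanning only at the breakpoints of a piecewise linear wind. To see this, write the plan as $\mathbf r=\mathbf B\tau^2/2-\mathbf j\tau^3/6$ and put $\sigma=\tau\nu/(1+\nu)$ with $\nu>0$. The inequality $|6\mathbf r+2\sigma\mathbf v|\le a\sigma^2$ becomes

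$$\left|\frac{\tau}{3+\nu}\,\mathbf j-\mathbf B\right|\le\frac{a\nu^2}{(1+\nu)(3+\nu)}.$$

The right side increases with $\nu$. The inequality therefore persists when $\tau$ is increased with $\tau/(3+\nu)$ fixed. A smaller root at a later time would thus imply one at the start of the plan.

### B. Rendez-Vous with Nonzero Terminal Velocity

**Theorem III.5.** *For every $\mathbf v_f\ne0$ and every $\kappa>0$, there is a periodic flight with $|\mathbf k|\le\kappa$ that always uses the unique cheapest root and stays away from the waypoint. The motion is along the direction of $\mathbf v_f$, and $\mathbf k$ is piecewise constant and perpendicular to it.*

*Proof.* Work on the line spanned by $\mathbf v_f$, oriented so that $v_f>0$. Up to an additive constant, the cost (3) at the state $(x,0)$ equals the cost of a rendez-vous at rest from $(x,v_f)$. Step 1 therefore applies with $y=1+3x/(v_f\tau)$. At this state, (5) gives

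$$A=-\frac{2v_fy}{\tau}=-a\operatorname{sgn}y.$$

With $a_1=\sqrt{a_0^2+\kappa^2}$, choose $X$ such that

$$a_0X<\frac{v_f^2}{4\sqrt3}<a_1X.$$

By (12), the cheapest root at $(-X,0)$ gives $A=a_1$ when $|\mathbf k|=\kappa$, and $A=-a_0$ when $\mathbf k=0$. In both cases the minimizer is unique and nondegenerate. Near $(-X,0)$, the cheapest root therefore defines two smooth accelerations $A_1(x,v)>0>A_0(x,v)$.

Their phase curves are graphs over $v$, with $dx/dv=v/A_i$. The curve of $A_1$ through $(-X,0)$ has a strict minimum of $x$ at $v=0$. The curve of $A_0$ through $(-X+\varepsilon,0)$ has a maximum of $x$ at $v=0$. For small $\varepsilon>0$, the curves meet at two velocities $v_-<0<v_+$. Follow the first from $v_-$ to $v_+$, return along the second, and repeat. ∎

The vehicle alternates forever between heading for the waypoint and backing up for a longer run.

### C. Intercept Case

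**Theorem III.6.** *If $|\mathbf k|\le10^{-4}a_0$, every complete intercept flight arrives, whichever roots it uses.*

*Proof.* Choose units with $a_0=1$, and let $\kappa=10^{-4}$. Put $R=|\mathbf r|$, $p=3R/\tau^2$ and $b=|\mathbf v|/\tau$. Equation (6) is equivalent to

$$\left|\frac{3\mathbf r}{\tau^2}+\frac{2\mathbf v}{\tau}+\frac{\mathbf k}{2}\right|^2=1+\left|\frac{\mathbf v}{\tau}+\mathbf k\right|^2.$$

Hence $|p-\sqrt{1+b^2}|\le2b+\frac32\kappa$. In particular $p+2b\ge\frac12$, which gives $\tau\le4|\mathbf v|+\sqrt{6R}\le9\sqrt E$. Using (7) and $1+b-\sqrt{1+b^2}\ge b/(1+b)$, we obtain

$$\dot E=(1-p)\dot R-3b|\mathbf v|-\tfrac12\mathbf k^T\mathbf v\le2\kappa|\mathbf v|-\frac{|\mathbf v|^2}{\tau+|\mathbf v|}\le3\kappa\sqrt E-\frac{|\mathbf v|^2}{11\sqrt E},$$

$$\frac{d}{dt}\mathbf r^T\mathbf v\le4|\mathbf v|^2-\frac{2R^2}{\tau^2}+\frac{\kappa R}2\le4|\mathbf v|^2-\frac{R^2}{41E}+\kappa E.$$

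The function $W=E^{3/2}+\mathbf r^T\mathbf v/40$ lies between $\frac12E^{3/2}$ and $2E^{3/2}$. Since $|\mathbf v|^2+R^2/E\ge E$, it satisfies

$$\dot W\le-\left(\tfrac1{1640}-5\kappa\right)E.$$

Thus $W^{1/3}$ decreases at a rate bounded away from zero. It follows that $T<\infty$, that $\mathbf v$ is bounded, and that $\mathbf r$ has a limit. If this limit were nonzero, (6) would keep $\tau$ away from zero near $T$, and the flight would not be complete. ∎

## IV. Particular Case of a Steady Wind Field

In a steady field $\mathbf w(\mathbf r)$, the vehicle measures $\mathbf k=D\mathbf w(\mathbf r)\mathbf v$, which can far exceed the threshold of Theorem III.1. However, the divergent flight needs a large $a$ on the way in and a small one on the way out. On a line, a steady field gives the same $a$ in both directions. The decay of $\mathbf L$ allows us to use this symmetry for all flights.

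**Theorem IV.1.** *Let $\mathbf v_f=0$, and let $\mathbf w$ be a $C^1$ field whose Jacobian is globally Lipschitz. Every complete flight with $\mathbf k=D\mathbf w(\mathbf r)\mathbf v$ arrives, whichever roots it uses.*

*Proof.* Choose $\Lambda$ to bound both $\|D\mathbf w(0)\|$ and the Lipschitz constant of $D\mathbf w$. Write $\mathbf r=R\mathbf e$ with $|\mathbf e|=1$, and put $p=6R/\tau^2$. By (9), $|a-p|\le2|\mathbf v|/\tau$. Hence, for $R>0$,

$$\mathbf v^T\dot{\mathbf v}+a\dot R=(a-p)\dot R-\frac{4|\mathbf v|^2}{\tau}\le-\frac{2|\mathbf v|^2}{\tau}.\tag{17}$$

*Step 1: two modified energies.* Let $g(\ell,\mathbf e)=|D\mathbf w(\ell\mathbf e)\mathbf e|$, and solve

$$\frac{d\eta}{d\ell}=-\sqrt{a_0^2+2\eta\,g(\ell,\mathbf e)^2},\qquad\eta(R)=\tfrac12|\mathbf v|^2,\qquad0\le\ell\le R.\tag{18}$$

For $i=0,1$, put $H_i=\eta(i)$ if $R>i$, and $H_i=\frac12|\mathbf v|^2$ otherwise. For $R>i$, let $\omega_i$ be the derivative of $H_i$ with respect to the initial value $\eta(R)$. The variational equation of (18) gives

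$$\omega_i\ge1,\qquad\frac{\partial H_i}{\partial R}=\omega_i\tilde a,\qquad\text{where }\tilde a=\sqrt{a_0^2+|\mathbf v|^2g(R,\mathbf e)^2}.\tag{19}$$

The function $H_1$ is locally Lipschitz, and $E\le H_1+a_0$.

*Step 2: the flight is bounded.* Put $V=\sqrt{2H_1}$, and first let $R>1$. The function $\phi=\sqrt{2\eta}$ satisfies $-d\phi/d\ell=\sqrt{a_0^2/\phi^2+g^2}$. The right side decreases with $\phi$ and is 1-Lipschitz in $g$. For $\ell\ge1$, the function $g$ is $3\Lambda\ell$-Lipschitz in $\mathbf e$. Consequently $V$ is $\frac32\Lambda R^2$-Lipschitz in $\mathbf e$, and $\partial V/\partial|\mathbf v|=\omega_1|\mathbf v|/V\le1$.

We have $|\dot{\mathbf e}|=|\mathbf L|/R^2$. The distance from $\mathbf v$ to the nearer of $\pm|\mathbf v|\mathbf e$ is at most $\sqrt2|\mathbf L|/R$, and $\|D\mathbf w(\mathbf r)\|\le2\Lambda R$. Thus $|\tilde a-a|\le3\Lambda|\mathbf L|$. By (17) and (19),

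$$\dot V\le\frac{\omega_1}{V}\left(\mathbf v^T\dot{\mathbf v}+\tilde a\dot R\right)+\tfrac32\Lambda|\mathbf L|\le5\Lambda|\mathbf L|.$$

Now let $R\le1$, so that $V=|\mathbf v|$. If $\mathbf v^T\dot{\mathbf v}>0$, then $p>4|\mathbf v|/\tau$. This implies $1/\tau>\frac23|\mathbf v|$ and $a\ge p-2|\mathbf v|/\tau>\frac43|\mathbf v|^2$. Since $a\le a_0+2\Lambda|\mathbf v|$, this is impossible when $V$ exceeds a constant $V_0\ge1$.

By (14), $\tau\le cV$ when $V\ge1$, for a constant $c$. Therefore, almost everywhere on $\{V>V_0\}$,

$$\frac{d}{dt}\ln V\le5\Lambda c\,\frac{|\mathbf L|}{\tau}=-\frac{5\Lambda c}{4}\,\frac{d|\mathbf L|}{dt}.$$

The right side is nonnegative and has a finite integral. So $V$ is bounded, and hence so are the state, $a$ and $\tau$. Completeness now gives $s(T)=\infty$.

*Step 3: the flight arrives.* Suppose that $\inf E>0$. Add the closed condition $a^2=a_0^2+|D\mathbf w(\mathbf r)\mathbf v|^2$ to (13). A limit of shifts of the flight, as $s\to\infty$, is a bounded collinear relaxed motion with $\inf E>0$.

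On its line, $\tilde a=a$ and $H_0$ is locally Lipschitz. Where $x\ne0$, equations (17) and (19) give $H_0'\le-2v^2$. Almost everywhere on $\{x=0\}$ we have $x'=0$ and $v\neq0$. This forces $\tau=0$, so $H_0'=vv'=-2v^2$. Hence $\int v^2ds<\infty$, contradicting (F2).

Thus $\inf E=0$. Choose $\delta>0$ such that $a\le2a_0$ on $\{E\le\delta\}$, and take $M$ from (15) with $\rho=2$. Once $E<\delta/M$, estimate (15) keeps the flight in this set and gives arrival. ∎

**Remark IV.2.** No smallness of the shear is assumed. The hypothesis holds for every polynomial field of degree at most two, including the spatial field simulated in [1].

## V. On the Existence of a Safe Choice of Root

Theorem III.3 rests on the decay of the angular momentum. In the other two missions, the terms $\mathbf v_f$ in (5) and $\mathbf k$ in (7) can replenish it, and no rule has an infinite margin.

**Theorem V.1.** *Consider the intercept, or a rendez-vous with $\mathbf v_f\ne0$. There is an absolute constant $K$ such that, for every $C_I>0$, some flight with measurable $|\mathbf k|\le Ka_0$ circles the waypoint forever. It stays at a distance bounded away from zero, and its quartic has exactly one positive root at all times. For the intercept one can take $K=240$.*

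*Proof.* We use the following case of the relaxation theorem of Ingalls, Sontag and Wang [15, Theorem 3.1]. Let $f_0(t,z)$ and $f_1(t,z)$ be smooth, and let $z_*$ solve $\dot z\in\operatorname{co}\{f_0,f_1\}$ on $[0,\infty)$. For every $\delta>0$, some solution of $\dot z\in\{f_0,f_1\}$ stays within $\delta$ of $z_*$ on $[0,\infty)$. Its initial state may differ from that of $z_*$. Fields defined only near a compact orbit can be extended by a cutoff.

Changing the units of length and time preserves $|\mathbf k|/a_0$ and produces any prescribed $a_0$ and $|\mathbf v_f|$. One planar example for each mission is therefore enough.

*Intercept.* Let $z_*$ be the motion at unit speed on the unit circle. Take $\mathbf k=-2h\mathbf v$ and put $\alpha=1/\tau$. On $z_*$, equations (6) and (7) become

$$a_0^2/3+h^2=\alpha^2+3\alpha^4,\qquad\dot{\mathbf v}=-3\alpha^2\mathbf r+(h-3\alpha)\mathbf v.$$

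The quartic has one positive, one negative and two imaginary zeros, all simple. For fixed $h$, the positive root is thus unique and smooth near $z_*$.

Given $\alpha_0\in[0.08,0.5]$, set $a_0^2=3\alpha_0^2+9\alpha_0^4$ and $h_1=\sqrt{252-a_0^2/3}\in(15.8,15.9)$. Then $h=0$ gives $\alpha=\alpha_0$, and $h=h_1$ gives $\alpha=3$. Mix the two fields, with weight
$$\theta=\frac{3\alpha_0}{3\alpha_0+h_1-9}$$
on the second. The tangential acceleration cancels, and the centripetal acceleration is $3\alpha_0^2(1-\theta)+27\theta$. This is below $1$ at $\alpha_0=0.08$ and above $1$ at $\alpha_0=0.5$. For an intermediate value, $z_*$ solves the convexified inclusion. For small $\delta$, the relaxation theorem gives the required flight, with $|\mathbf k|\le32<240a_0$.

*Rendez-vous.* Let $\mathbf v_f=(1,0)$. Choose a smooth positive $2\pi$-periodic function $\beta$ with $\int\beta\sin\psi\,d\psi=0.9\int\beta\,d\psi$ over a period. For small $\varepsilon>0$, let $\Omega$ be the periodic solution of the linear equation

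$$\frac{d\Omega}{d\psi}=\varepsilon\beta(\psi)(2\sin\psi-4\Omega).$$

Evaluating the equation at the extrema of $\Omega$ shows that $|\Omega|\le\frac12$, so $\Omega$ varies by $O(\varepsilon)$. Integrating over a period then gives $\Omega=0.45+O(\varepsilon)$.

Let $z_*$ be the motion $\mathbf r=(\cos\psi,\sin\psi)$ with $\dot\psi=\Omega(\psi)$. Comparing radial and tangential components gives

$$\dot{\mathbf v}=-6\mu_2\mathbf r-\mu_1(4\mathbf v+2\mathbf v_f),\qquad\mu_1=\varepsilon\beta\Omega,\qquad\mu_2=\frac{\Omega^2-2\mu_1\cos\psi}{6}.$$

For small $\varepsilon$ we have $\mu_1>0$ and $\mu_2>\mu_1^2$. Then $\alpha_-=\mu_1/2$ and $\alpha_+=2\mu_2/\mu_1-\mu_1$ lie on opposite sides of $\mu_1$. Their mixture with mean $\mu_1$ has second moment $\mu_2$. Hence $z_*$ solves the convexification of the two fields (5) with $1/\tau=\alpha_\pm(t)$. Take a solution within $\delta$ of $z_*$ that switches between them, and let $\alpha(t)$ be the value it uses.

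It remains to find a wind that produces this choice. Equation (4) reads

$$a^2=\Phi(\alpha):=4c_2\alpha^2+24c_1\alpha^3+36|\mathbf r|^2\alpha^4.$$

The derivative of $\Phi$ is positive for $\alpha>0$ whenever $8c_2|\mathbf r|^2>9c_1^2$. On $z_*$, for small $\varepsilon$,

$$8c_2|\mathbf r|^2-9c_1^2=9\sin^2\psi-8\Omega\sin\psi+8\Omega^2-1\ge\tfrac{56}{9}\Omega^2-1>0.$$

For small $\delta$, the left side remains positive along the switching solution, and $\Phi(\alpha(t))$ lies in a compact interval $[a_0^2,a_1^2]$ with $a_0>0$. Choose $\mathbf k$ with $|\mathbf k(t)|^2=\Phi(\alpha(t))-a_0^2$. Then $1/\alpha(t)$ is the only root of (4). ∎

## VI. Numerical Example

Consider a rendez-vous at rest with $C_I=10^{-3}$ and $\kappa=2\ \mathrm{m/s^2}$, two values used in the constant-acceleration simulations of [1]. The threshold of Theorem III.1 is $0.62\ \mathrm{m/s^2}$. Here $\rho\approx44.7$ and $G\approx4.39$. Table I evaluates the closed-form flight of Step 6 from rest at $30$ m.

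**Table I. Successive swings with the cheapest root.**

| Swing | Initial distance (m) | Gust duration (s) | Speed after gust (m/s) | Final distance (m) |
|---|---|---|---|---|
| 1 | 30 | 5.0 | 4.7 | 132 |
| 2 | 132 | 10.4 | 9.9 | 578 |
| 3 | 578 | 21.8 | 20.8 | 2540 |

When the first gust ends, the vehicle is $14.0$ m from the waypoint with $4.5$ s to go. The cheapest root then jumps to $202$ s, because coasting past the waypoint has become cheaper than braking. The smallest root is $8.5$ s. With that choice the vehicle arrives at $t\approx13.5$ s, before the second gust.

## VII. Conclusions

Repeatedly solving the time-energy problem with the current wind acceleration does not by itself guarantee arrival, even with exact measurements and unlimited control. Table II collects the margins obtained.

**Table II. Wind margins, in units of $\sqrt{2C_I}$.**

| Mission | Cheapest root | Smallest root |
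|---|---|---|
| Rendez-vous, $\mathbf v_f=0$ | $\sqrt{96+56\sqrt3}$ | $\infty$ |
| Rendez-vous, $\mathbf v_f\neq0$ | $0$ | finite |
| Intercept | between $10^{-4}$ and $240$ | between $10^{-4}$ and $240$ |

For the rendez-vous at rest, choosing the smallest root removes the failure, and steady fields with Lipschitz gradient never cause it. In the other two missions every rule has a finite margin. The constants for the intercept were not optimized, and its exact margins remain open. We have also not determined whether the smallest root has a positive margin when $\mathbf v_f\ne0$.

## References

[1] E. C. de Paiva, B. Carvalho and L. Rodrigues, "UAV optimal guidance in wind fields using ZEM/ZEV with generalized performance index," arXiv:2006.09614, 2020.

[2] E. I. Verriest and F. L. Lewis, "On the linear quadratic minimum-time problem," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[3] C. D'Souza, "An optimal guidance law for planetary landing," *AIAA Guidance, Navigation, and Control Conf.*, 1997.

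[4] B. Ebrahimi, M. Bahrami and J. Roshanian, "Optimal sliding-mode guidance with terminal velocity constraint for fixed-interval propulsive maneuvers," *Acta Astronautica*, vol. 62, 2008.

[5] Y. Guo, M. Hawkins and B. Wie, "Applications of generalized zero-effort-miss/zero-effort-velocity feedback guidance algorithm," *J. Guid. Control Dyn.*, vol. 36, 2013.

[6] E. Bakolas, "Optimal guidance of the isotropic rocket in the presence of wind," *J. Optim. Theory Appl.*, vol. 162, 2014.

[7] R. Furfaro, A. Scorsoglio, R. Linares and M. Massari, "Adaptive generalized ZEM-ZEV feedback guidance for planetary landing via a deep reinforcement learning approach," arXiv:2003.02182, 2020.

[8] K. Stachowicz and E. A. Theodorou, "Optimal-horizon model-predictive control with differential dynamic programming," arXiv:2111.09207, 2021.

[9] A. E. Choque-Rivero, V. I. Korobov and V. A. Skoryk, "Controllability function as time of motion. I," arXiv:1509.05127.

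[10] M. Ruderman and D. Efimov, "Modified global finite-time quasi-continuous second-order robust feedback control," arXiv:2512.05727, 2025.

[11] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, 2004.

[12] M. Margaliot, "Stability analysis of switched systems using variational principles: An introduction," *Automatica*, vol. 42, 2006.

[13] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, 2005.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988, §7.

[15] B. P. Ingalls, E. D. Sontag and Y. Wang, "A relaxation theorem for differential inclusions with applications to stability properties," arXiv:math/0206251, 2002.
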